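# On the best distance for classifying Poisson point processes by nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many training patterns the $k$-nearest neighbor rule needs to discriminate between two Poisson processes when the distance between patterns is chosen, before seeing the data, in the best possible way. For Hölder log-intensities of order $\beta\le1$ in dimension $d\ge2$, we find the logarithm of this number up to a factor $1+o(1)$, uniformly in the expected number of points. To this precision, no distance improves on a look-up table of pixelated patterns. When the expected number of points is fixed, the best worst-case excess error over all distances is
$$\exp\Big(-(1+o(1))\sqrt{(2\beta/d)\log n\,\log\log n}\Big),$$
and the Hausdorff distance attains it. When the number of points grows, the required sample size grows at least exponentially, while that of the plug-in Bayes rule is polynomial. We also treat higher smoothness and balanced classes, and characterize the complete separable base spaces over which the Hausdorff rule is universally consistent.

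## 1. Introduction

In many classification problems each observation is a finite set of points: the spikes of a neuron in one trial, the trees of a plot, or the crimes reported in a week. A common approach is to define a distance between patterns and let the nearest training patterns vote. Many distances have been designed for comparing patterns; see Victor and Purpura (1997) and the review by Mateu et al. (2015).

For Poisson processes, Cholaquidis, Forzani, Llop and Moreno (2015) proved that the $k$-nearest neighbor ($k$-NN) rule is consistent under the Hausdorff distance and under several corrections of it. They observed that its performance depends strongly on the distance, and proposed it as a simpler alternative to the plug-in Bayes rule. Their work raises two questions. Which distance is best? With that distance, can the $k$-NN rule compete with the plug-in rule?

We answer both questions in the worst-case sense. The optimization runs over all measurable dissimilarities. They need not be symmetric or satisfy the triangle inequality, and they may depend on the sample size, the smoothness and the expected number of points. They may not depend on the training data.

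For instance, consider planar processes with Lipschitz log-intensities and at most $\tau$ expected points, with $\tau\gg\log(1/\varepsilon)$. The plug-in rule reaches excess error $\varepsilon$ with $O(\tau\varepsilon^{-4})$ training patterns. The $k$-NN rule, with the best distance and the best $k$, needs
$$\varepsilon^{-(2+o(1))\tau}.$$

Most of the theory of the $k$-NN rule takes the distance as given. This holds for the consistency results of Cérou and Guyader (2006), Forzani et al. (2012) and Pestov (2025), and for the upper and lower bounds of Chaudhuri and Dasgupta (2014). Collins et al. (2020) point out that optimization over distances lacks a theoretical foundation. The optimal distances of Short and Fukunaga (1981) and Baxter (1997) are built, respectively, from the unknown distribution and from a distribution over tasks.

The closest result we know is that of Gadat et al. (2020). In a Gaussian functional model they prove a polynomial rate for a plug-in rule and a logarithmic lower bound for the $k$-NN rule, the latter for truncated Euclidean distances and a prescribed $k$. Regression on a Poisson covariate was studied through chaos expansions by Cadre and Truquet (2015) and Cadre et al. (2017). Our main new tool is a comparison argument that uses only one property of balls: those with a common center are nested.

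Section 2 fixes the setting and Section 3 contains the main results. Section 4 treats exactly balanced classes, and Section 5 proves consistency for arbitrary finite point processes. Proofs are collected in the Appendix.

## 2. Definitions and preliminary results

### 2.1. Poisson processes

Except in Section 5, $S=[0,1]^d$ with Lebesgue measure. Let $S^\infty$ be the set of finite subsets of $S$, with the $\sigma$-algebra generated by the counts. We write $P_\lambda$ for the law of the Poisson process with intensity $\lambda$, $\langle\phi,x\rangle=\sum_{\xi\in x}\phi(\xi)$, and $Q(w)=\int w\,dQ$.

For bounded $\phi$ (see Møller and Waagepetersen, 2004),
$$\frac{dP_{\lambda e^\phi}}{dP_\lambda}(x)=\exp\Big(\langle\phi,x\rangle-\int\lambda(e^\phi-1)\Big).\tag{1}$$
The Hellinger affinity of $P_\lambda$ and $P_{\lambda'}$ is $\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$. Hence their $L^1$ distance satisfies
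$$\|P_\lambda-P_{\lambda'}\|\le2\|\sqrt\lambda-\sqrt{\lambda'}\|_2.\tag{2}$$

We call $M$ a *grid size* if it is the $d$-th power of a positive integer. The cube $S$ then splits into $M$ equal cubes, called *pixels*.

### 2.2. Classification

A *model* is a triple $\theta=(p,\lambda_0,\lambda_1)$. Under it, $Y\in\{0,1\}$, $\mathbb P(Y=1)=p$, and $X$ has law $P_{\lambda_j}$ given $Y=j$. Put
$$Q_1=pP_{\lambda_1},\qquad Q_0=(1-p)P_{\lambda_0},\qquad P_X=Q_0+Q_1.$$
The regression function $\eta=dQ_1/dP_X$ has log-odds
$$\ell(x)=\log\frac p{1-p}+\Big\langle\log\frac{\lambda_1}{\lambda_0},x\Big\rangle-\int(\lambda_1-\lambda_0),$$
and the Bayes rule is $g^*=\mathbb I_{\{\ell>0\}}$. A rule $g_n$ built from $n$ iid copies $(X_i,Y_i)$ of $(X,Y)$ has excess error
$$R_n(\theta)=\mathbb P(g_n(X)\ne Y)-\mathbb P(g^*(X)\ne Y).$$

Fix $\beta>0$ and let $\beta_0=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ be the set of functions whose partial derivatives of orders $1,\dots,\beta_0$ are bounded by $1$, and whose derivatives of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $1$. Any other fixed constant would give the same results.

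**Definition 1.** For $\tau\ge1$, $\Theta(\tau)$ is the set of models with $p\in[1/4,3/4]$, $\log\lambda_j\in\mathcal H_\beta$ and $\int\lambda_j\le\tau$ for $j=0,1$.

Throughout, $s=\beta/d$ and $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants depending only on $\beta$ and $d$, unless stated otherwise. On $\Theta(\tau)$ we have $1/C\le\lambda_j/\int\lambda_j\le C$.

A *dissimilarity* is any measurable function $D:S^\infty\times S^\infty\to[0,\infty)$. The $k$-NN rule takes a majority vote among the $k$ observations with smallest $D(x,X_i)$. Distance ties are broken by iid uniform variables $V_i$, and voting ties are broken arbitrarily.

**Definition 2.** $n^*(\varepsilon,\tau)$ is the least $n$ for which there are a dissimilarity $D$ and an integer $k\le n$ whose $k$-NN rule satisfies $\sup_{\theta\in\Theta(\tau)}R_n(\theta)\le\varepsilon$.

The *neighborhoods* of $x$ are the functions
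$$w_{r,v}(y)=\mathbb I_{\{D(x,y)<r\}}+v\,\mathbb I_{\{D(x,y)=r\}},\qquad r\in[0,\infty],\ v\in[0,1].$$
They are totally ordered. For each $u\in(0,1]$ one of them, denoted $w_u$, has $P_X(w_u)=u$. The following description of the rule is standard (compare Chaudhuri and Dasgupta, 2014).

**Lemma 1.** *Fix $x$. There is a random variable $U$, whose law depends only on $(n,k)$, such that given $U=u$ the number of votes for class $1$ is binomial with parameters $k$ and $Q_1(w_u)/u$. Moreover, $\mathbb P(U<1/(2n))\le1/2$ and $\mathbb EU\le2k/n$.*

## 3. Main results

### 3.1. The plug-in Bayes rule: polynomial sample size

Estimate $p$ by the class frequency, and $\lambda_j$ by the average histogram of class $j$ on $M$ pixels. Inserting these estimates in $g^*$ gives our benchmark.

**Proposition 1.** *Let $\beta\le1$. The plug-in rule satisfies*
$$\sup_{\Theta(\tau)}R_n\le C\big(\sqrt\tau M^{-s}+\sqrt{M/n}\big).$$
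*Thus $C\tau^{1/(2s)}\varepsilon^{-2-1/s}$ training patterns suffice for excess error $\varepsilon$.*

### 3.2. The $k$-NN rule: exact sample size under the best distance

Let $I(t)=t\log t-t+1$ and $a=\big(\frac1{2s}-1\big)_+\log\tau$. Define
$$\Psi(\varepsilon,\tau)=\max_{t\ge1:\ \tau I(t)\le L}\ \tau t\left[\frac{L-\tau I(t)}s+a\right].$$
In this formula $\tau t$ is the number of points of a pattern, and $e^{-\tau I(t)}$ is roughly the probability of seeing that many. The bracket is the information needed to locate one point to the required accuracy.

**Theorem 1.** *Let $\varepsilon\to0$ and $\tau=\tau(\varepsilon)\ge1$. If $\beta>d/2$, assume also that $\log\tau=o(L)$. Then*
$$\log n^*(\varepsilon,\tau)\ge(1-o(1))\Psi(\varepsilon,\tau).$$
*If $\beta\le1$, then*
$$\log n^*(\varepsilon,\tau)=(1+o(1))\Psi(\varepsilon,\tau).$$
*In this case, excess error $\varepsilon$ is reached for all $n\ge e^{(1+o(1))\Psi}$ by a look-up rule, whose dissimilarity only checks whether two patterns have the same pixel counts on a grid that depends on their cardinality.*

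For $d\ge2$ and $\beta\le1$ there is no restriction on $\tau$. The two extreme regimes are as follows.

**Corollary 1.** *Let $\beta\le1$.*

*(a) For fixed $\tau$ and $n\to\infty$,*
$$\inf_{D,k}\ \sup_{\Theta(\tau)}R_n=\exp\Big(-(1+o(1))\sqrt{2s\log n\,\log\log n}\Big).$$

*(b) If $d\ge2$, $\varepsilon\to0$ and $\tau/L\to\infty$, then*
$$n^*(\varepsilon,\tau)=\Big(\tau^{\frac d{2\beta}-1}\,\varepsilon^{-\frac d\beta}\Big)^{(1+o(1))\tau}.$$

We next consider three distances in common use.

- The Hausdorff distance $d_H$, with $d_H(\emptyset,y)=\operatorname{diam}S$ for $y\ne\emptyset$.
- The corrected distances of Cholaquidis et al. (2015),
$$D=\frac{d_H}{\operatorname{diam}S}+d_0.\tag{3}$$
Here $d_0(x,y)=0$ if $\#x=\#y$, and we assume $d_0(x,y)\ge c/(1+\#x)$ otherwise. Their three choices of $d_0$ satisfy this.
- The Victor–Purpura distance. This is the least cost of transforming $x$ into $y$ when adding or deleting a point costs $1$ and moving a point costs its displacement.

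**Theorem 2.** *Let $\beta\le1$, $\varepsilon\to0$ and $\log\tau=o(L)$. With each of these distances and $k=\lceil16\varepsilon^{-2}\rceil$, we have $\sup_{\Theta(\tau)}R_n\le\varepsilon$ for all $n\ge e^{(1+o(1))\Psi}$. In particular, each attains the rate in Corollary 1(a).*

Additional smoothness does not restore a polynomial sample size.

**Theorem 3.** *Let $\beta>0$ be arbitrary and put $M_*=(\sqrt\tau/\varepsilon)^{1/s}$. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\tau\ge L$,*
$$c\min\{\tau,M_*\}\le\log\big(4n^*(\varepsilon,\tau)\big)\le C\min\{\tau,M_*\}\log(\tau/\varepsilon).$$

In the remaining range $\tau\le L$, we have $\log n^*\asymp\Psi$ for every $\beta$. For $\beta>1$ this follows from the lower bound of Theorem 1 and its upper bound for $\beta=1$.

### 3.3. The comparison argument

Fix $D,k,n$ and $x$. Primes indicate quantities attached to a second model $\theta'$. Write $\theta\preceq_x\theta'$ if every neighborhood $w$ of $x$ satisfies
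$$\begin{aligned}
\tfrac1{4n}\le Q_1(w)\le\tfrac{8k}n&\ \Longrightarrow\ Q_1'(w)\ge Q_1(w),\\
\tfrac1{4n}\le Q_0'(w)\le\tfrac{8k}n&\ \Longrightarrow\ Q_0(w)\ge Q_0'(w).
\end{aligned}$$

**Lemma 2.** *If $\theta\preceq_x\theta'$, the $k$-NN rule satisfies*
$$\mathbb P_\theta(g_n(x)=0)+\mathbb P_{\theta'}(g_n(x)=1)\ge1/16.$$

We apply this to pairs in which the Bayes label of $x$ is $1$ under $\theta$ and $0$ under $\theta'$. To obtain $\theta'$, we lower $\lambda_1$ and raise $\lambda_0$ on the pixels occupied by $x$. We then raise $p$, slightly less than would restore the odds at $x$.

If $n$ is too small, every set of patterns with probability at least $1/(4n)$ has, on average, fewer points in those pixels than $x$ has. For all such sets at once, the change in $p$ prevails. The vote therefore moves towards class $1$ while the Bayes rule moves to class $0$. This gives the following finite-sample bounds.

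**Proposition 2.** *Let $\beta>0$, $\tau\ge1$, and let $M$ be a grid size. The following hold for every $D$ and every $k\le n$.*

*(a) Let $0<\gamma\le1/100$, let $m\ge e^{-\gamma}\tau$ be an integer, and assume $M\ge\max\{m,e^{1/\gamma}\tau\}$. If $\log(4n)\le(1-6\gamma)m\log(M/\tau)$, then*
$$\sup_{\Theta(\tau)}R_n\ge c_\gamma\,\mathbb P\big(\mathrm{Poisson}(e^{-\gamma}\tau)\ge m\big)\min\{1,\sqrt mM^{-s}\}.$$

*(b) If $C\le M\le\tau$ and $\log(4n)\le cM$, then*
$$\sup_{\Theta(\tau)}R_n\ge c\min\{1,\sqrt\tau M^{-s}\}.$$

**Remark 1.** The comparison is pointwise in $x$, so $k$ may depend on $x$. The interval $[1/4,3/4]$ for $p$ may be replaced by any fixed neighborhood of $1/2$ inside it. The proof does use that $p$ is not known exactly.

## 4. Can the Besicovitch condition give a polynomial rate for balanced classes?

Suppose now that $p=1/2$. The usual way to certify a distance is to prove that it is separable and satisfies the *Besicovitch condition*
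$$\lim_{r\to0}\frac1{P_X(B(x,r))}\int_{B(x,r)}|\eta(y)-\eta(x)|\,dP_X(y)=0\quad\text{for }P_X\text{-a.e. }x,\tag{4}$$
where $B(x,r)$ is the closed ball. Satisfying this condition for one pair of homogeneous processes already excludes every polynomial rate.

**Theorem 4.** *Fix $\beta>0$ and $\tau\ge1$. Let $D$ be a measurable, separable metric on $S^\infty$, not depending on $n$. Assume that (4) holds for the model $p=1/2$, $\lambda_0\equiv\tau/2$, $\lambda_1\equiv\tau$. If $k_n/n\to0$, then*
$$\sup_{\theta\in\Theta(\tau),\ p=1/2}R_n(\theta)\ge n^{-o(1)}.$$

## 5. Extension of consistency to arbitrary point processes

Although the Hausdorff rule is slow, its consistency requires no distributional assumption. In this section $(S,\rho)$ is a bounded separable metric space.

**Definition 3.** A subset $A$ of a metric space $(\Omega,D)$ is *finite dimensional in $\Omega$* if there are $r>0$ and an integer $J$ with the following property. Among any $J$ points $x^1,\dots,x^J\in A$ at distance less than $r$ from some $z\in\Omega$, two satisfy
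$$D(x^i,x^j)\le\max\{D(z,x^i),D(z,x^j)\}.$$
The space is *$\sigma$-finite dimensional*, in the sense of Nagata, if it is a countable union of such subsets.

In a separable $\sigma$-finite dimensional space the $k$-NN rule is universally consistent whenever $k\to\infty$ and $k/n\to0$ (Collins et al., 2020). For complete separable spaces the converse holds (Pestov, 2025). Cholaquidis et al. (2015) showed that the space of patterns is generally not finite dimensional, and therefore verified (4) for Poisson and Gibbs models with continuous parameters.

**Theorem 5.** *Equip $S^\infty$ with $d_H$ or with a metric of the form (3). If $S$ is $\sigma$-finite dimensional, so is $S^\infty$, and the $k$-NN rule is consistent for every law of $(X,Y)$. If $S$ is complete, the rule is universally consistent on $S^\infty$ if and only if it is universally consistent on $S$.*

On bounded subsets of $\mathbb R^d$ this covers all finite Cox, determinantal and Gibbs processes, including those with discontinuous potentials. The proof uses a Ramsey argument like that of Le Donne and Rigot (2019) for products of metric spaces. Related results for Wasserstein and Gromov–Wasserstein distances are due to Ponnoprat (2020) and Hohmeier et al. (2026).

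## 6. Conclusions

For $\beta\le1$ and $d\ge2$, the best possible distance requires about as many training patterns as there are pixelated patterns to distinguish. When the number of points is moderate, the Hausdorff distance already attains this limit to first order in the logarithm. The gap to the plug-in rule therefore cannot be closed by designing a better distance in advance.

Our lower bounds concern the majority vote with $D$ and $k$ fixed before the sample is seen. They make no claim about learned distances, data-driven $k$ or learned voting thresholds. For exactly balanced classes they cover only the distances of Theorem 4.

## Appendix

### A. Preliminaries and comparison

**Proof of Lemma 1.** The variables $T_i=P_X(w_{D(x,X_i),V_i})$ are iid uniform, and almost surely they order the sample as the rule does. Also $\mathbb P(T_i\le u,Y_i=1)=Q_1(w_u)$.

Let $U$ be their $(k+1)$-th smallest value, with $U=1$ if $k=n$. Given $U=u$, the $k$ selected pairs $(T_i,Y_i)$, listed in random order, are iid with the law conditioned on $T_i\le u$. Finally, $\mathbb P(\min_iT_i<1/(2n))\le1/2$ and $\mathbb EU=(k+1)/(n+1)\le 2k/n$. ∎

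**Proof of Proposition 1.** The excess error of a plug-in rule is at most $\sum_j\mathbb E\|Q_j-\hat Q_j\|$ (Devroye et al., 1996, Chapter 2).

Let $\bar\lambda_j$ be the pixel average of $\lambda_j$, and let $n_j$ be the size of class $j$. Then $\|\sqrt{\lambda_j}-\bar\lambda_j^{1/2}\|_2\le C\sqrt\tau M^{-s}$. Given $n_j\ge1$,
$$\mathbb E\|\hat\lambda_j^{1/2}-\bar\lambda_j^{1/2}\|_2^2\le\mathbb E\int\frac{(\hat\lambda_j-\bar\lambda_j)^2}{\bar\lambda_j}=\frac M{n_j}.$$
Since $\mathbb P(n_j<n/8)\le C/n$ and $\mathbb E|\hat p-p|\le n^{-1/2}$, the claim follows from (2). ∎

**Proof of Lemma 2.** By Lemma 1, $U\in[1/(2n),8k/n]$ with probability at least $1/4$. Fix $u$ in this interval. Let $w$ and $w'$ be neighborhoods of mass $u$ under $\theta$ and $\theta'$, respectively.

Suppose that both $Q_1(w)>u/2$ and $Q_0'(w')>u/2$. Since $\theta\preceq_x\theta'$,
$$Q_1'(w)\ge Q_1(w)>u/2>Q_1'(w'),\qquad Q_0(w')\ge Q_0'(w')>u/2>Q_0(w).$$
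The first chain excludes $w\le w'$ and the second excludes $w'\le w$. This is impossible, because neighborhoods are totally ordered.

Hence $Q_0(w)/u\ge1/2$ or $Q_1'(w')/u\ge1/2$. A binomial variable with $k$ trials and success probability at least $1/2$ exceeds $k/2$ with probability at least $1/4$. Integrate over the law of $U$, which is the same in both models. ∎

We shall verify $\theta\preceq_x\theta'$ using two inequalities. Let $0\le w\le1$ and $P_\lambda(w)\ge1/(4n)$, and let $\mathbb E^w$ denote expectation under $w\,dP_\lambda/P_\lambda(w)$. By (1) and Jensen's inequality,
$$\log\frac{P_{\lambda e^\phi}(w)}{P_\lambda(w)}\ge\mathbb E^w\langle\phi,\cdot\rangle-\int\lambda(e^\phi-1).\tag{5}$$
The left side is at most $\log(4n)$. This gives the familiar entropy bound
$$\mathbb E^w\langle\phi,\cdot\rangle\le\log(4n)+\int\lambda(e^\phi-1).\tag{6}$$

### B. Lower bounds

Fix $\gamma\in(0,1/100]$, and put $\tau_0=e^{-\gamma}\tau$ and $\Pi=P_{\tau_0}$. Choose $K$ with $\mathbb P(|N(0,1)|>K-1)\le\gamma^2/2$, and let $T$ denote truncation to $[-K,K]$.

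Take a smooth function $\chi:S\to[0,1]$, compactly supported in the interior and equal to $1$ on a set of volume at least $1-\gamma^2/2$. Let $\chi_j$ be its rescaled copy on pixel $j$. For $\omega\in\mathbb R^M$ put
$$f_\omega=\delta\sum_{j=1}^MT(\omega_j)\chi_j.$$
Then $\pm f_\omega\in\mathcal H_\beta$ if $\delta\le c_0M^{-s}$. Here and below, $c_0=c_0(\gamma,\beta,d)$ is sufficiently small.

We use models $\theta_{\omega,z}$ with $\lambda_1=\tau_0e^F$ and $\lambda_0=\tau_0e^{-F}$, from one of two families:
$$\text{(I)}\quad F=f_\omega,\ \ p=\frac1{1+e^{-2z}};\qquad\qquad\text{(II)}\quad F=f_\omega+z,\ \ p=\frac12.$$
Their log-odds are
$$\ell_{\omega,z}(x)=\log\frac p{1-p}+2\langle F,x\rangle-2\tau_0\int\sinh F.\tag{7}$$

The parameter $z$ ranges over $|z|\le(B+2)\sigma$, with $B\ge1$ and $\sigma>0$ specified later. They will always be chosen so that $|z|\le\gamma$ and $\sup|F|\le\gamma\tau^{-1/2}$ throughout the family. Consequently $\theta_{\omega,z}\in\Theta(\tau)$, $\tau/2\le\lambda_j\le\tau$ and $|p-1/2|\le\gamma/2$.

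The pair of models in Lemma 2 depends on $x$. The next lemma turns these pairs into a bound for a single model.

**Lemma 3.** *Let $0<\alpha\le1/2$ and $0\le z_1\le\sigma$, and let $\nu(x)\in\mathbb R^M$ be measurable with Euclidean norm at most $1$. Let $H$ be a set of pairs $(x,\omega)$ on which:*

1. *$\omega\cdot\nu(x)\ge-2$;*
2. *$|\ell_{\omega,0}(x)|\le B\sigma$ and $1\le\partial_z\ell_{\omega,z}(x)\le B$;*
3. *for all $|z|\le(B+1)\sigma$, writing $(\omega',z')=(\omega-\nu(x),z+z_1)$,*
$$\theta_{\omega,z}\preceq_x\theta_{\omega',z'}\quad\text{and}\quad\ell_{\omega,z}(x)-\ell_{\omega',z'}(x)\ge3\alpha\sigma.$$

*Then $\sup_{\omega,z}R_n(\theta_{\omega,z})\ge c(\alpha,B)\,\sigma\Pr(H)$, where under $\Pr$ the variables $x\sim\Pi$ and $\omega\sim N(0,I_M)$ are independent.*

**Proof.** The densities $q_j=dQ_j/d\Pi$ satisfy
$$q_0q_1=p(1-p)\exp\Big(-2\tau_0\int(\cosh F-1)\Big)\ge\frac19.$$
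Hence $|q_1-q_0|=2\sqrt{q_0q_1}\,|\sinh(\ell/2)|\ge|\ell|/3$. It follows that
$$R_n(\theta_{\omega,z})\ge\frac13\int\Phi_x(\omega,z)\,d\Pi(x),$$
where
$$\Phi_x(\omega,z)=|\ell_{\omega,z}(x)|\,\mathbb P_{\theta_{\omega,z}}\big(g_n(x)\ne g^*(x)\big).$$
Let $\pi$ be the law under which $\omega$ is standard Gaussian and $z$ is independent and uniform on its range. Put
$$G_x=\{(\omega,z):(x,\omega)\in H,\ \alpha\sigma\le\ell_{\omega,z}(x)\le2\alpha\sigma\}.$$

By condition 2, for $(x,\omega)\in H$ the admissible values of $z$ form an interval of length at least $\alpha\sigma/B$ inside $|z|\le(B+1)\sigma$. Thus
$$\int\pi(G_x)\,d\Pi(x)\ge\frac{\alpha\Pr(H)}{2B(B+2)}.$$

On $G_x$, condition 3 gives $\ell_{\omega',z'}(x)\le-\alpha\sigma$. Lemma 2 then yields
$$\Phi_x(\omega,z)+\Phi_x(\omega',z')\ge\alpha\sigma/16.$$

For fixed $x$, the map $(\omega,z)\mapsto(\omega',z')$ is a translation. On $G_x$ it multiplies the density of $\pi$ by $\exp(\omega\cdot\nu-|\nu|^2/2)\ge e^{-3}$. Integrating $\Phi_x$ over $G_x$ and over its translate, we get
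$$2\int\Phi_x\,d\pi\ge e^{-3}\frac{\alpha\sigma}{16}\pi(G_x).$$
Integrate in $x$ and bound the $\pi$-average of $R_n$ by its supremum. ∎

Given $x$, condition 1 fails with probability less than $0.03$. Below we write $\Delta=f_\omega-f_{\omega'}$, and $\ell,\ell'$ for the two log-odds at $x$.

In family (I),
$$\lambda_1'=\lambda_1e^{-\Delta},\qquad\lambda_0=\lambda_0'e^{-\Delta},$$
and both $\log(p'/p)$ and $\log((1-p)/(1-p'))$ are at least $(1-\gamma)z_1$. Therefore $\theta_{\omega,z}\preceq_x\theta_{\omega',z'}$ holds **for every dissimilarity**, provided that
$$\log\frac{P_{\lambda e^{-\Delta}}(w)}{P_\lambda(w)}\ge-(1-\gamma)z_1\quad\text{whenever }\lambda\le\tau,\ 0\le w\le1,\ P_\lambda(w)\ge\frac1{4n}.\tag{8}$$

**Proof of Proposition 2(a).** Use family (I) with
$$\delta=c_0\min\{M^{-s},m^{-1/2}\},\quad\sigma=\delta\sqrt m,\quad h=\sigma/m,\quad z_1=(1-4\gamma)\sigma,\quad B=44.$$
Condition on $\#x\ge m$. Select $m$ points of $x$, giving priority to those where $\sum_j\chi_j=1$ and breaking ties lexicographically. Let $A$ be the union of their pixels, which has volume at most $m/M$. Put $\nu_j=m^{-1/2}$ on these pixels and $\nu_j=0$ elsewhere. Then $0\le\Delta\le h\mathbb I_A$.

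*Comparison.* Apply (6) with $\phi=\log(M/\tau)\,\mathbb I_A$ to get
$$\mathbb E^w\langle\mathbb I_A,\cdot\rangle\le\frac{\log(4n)+m}{\log(M/\tau)}.\tag{9}$$
By hypothesis, this is at most $(1-5\gamma)m$. By (5) with $\phi=-\Delta$, the left side of (8) is then at least $-(1-5\gamma)\sigma\ge-(1-\gamma)z_1$.

*Decrease of the odds.* We have $\Delta(\xi)=h$ at every selected point with $\chi_j(\xi)=1$ and $|\omega_j|\le K-1$. The expected number of other selected points is at most $\gamma^2m$. By Markov's inequality, with probability at least $1-\gamma$,
$$\langle\Delta,x\rangle\ge(1-\gamma)\sigma.\tag{10}$$
On this event, (7) gives
$$\ell-\ell'\ge-2z_1+2\langle\Delta,x\rangle-4\tau\int\Delta\ge(6\gamma-4\tau/M)\sigma\ge3\gamma\sigma.$$

*Size of the odds.* The variables $T(\omega_j)$ are independent and symmetric, with variance at most $1$. Hence
$$\mathbb E\big(\langle f_\omega,x\rangle^2\mid\#x=N\big)\le\delta^2\Big(N+\frac{N^2}M\Big),\qquad\mathbb E\Big(\tau_0\int\sinh f_\omega\Big)^2\le\frac{4\delta^2\tau_0^2}M.$$
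Also $\mathbb E(\#x\mid\#x\ge m)\le m+\tau_0\le2m$ and $\tau_0\le m\le M$. These bounds give $\mathbb E|\ell_{\omega,0}(x)|\le11\sigma$. Since $\partial_z\ell=2$, condition 2 holds with probability at least $3/4$.

Lemma 3 now applies with $\alpha=\gamma$ and $\Pr(H)\ge\frac12\Pi(\#x\ge m)$. ∎

**Proof of Proposition 2(b).** Use family (I) with $\gamma=1/100$ and
$$\delta=c_0\min\{M^{-s},\tau^{-1/2}\},\quad\sigma=\delta\sqrt\tau,\quad h=\delta/\sqrt M,\quad z_1=\sigma/40,\quad B=44.$$
Put $\mu=\tau/M\ge1$ and $Z_j=\langle\chi_j,x\rangle-\tau_0\int\chi_j$. Under $\Pi$ the $Z_j$ are iid and centered, with $\mu/2\le\mathbb EZ_j^2\le\mu$ and $\mathbb EZ_j^4\le4\mu^2$. Hölder's inequality gives $\mathbb EZ_j^+\ge\sqrt\mu/12$. Take $\nu_j=M^{-1/2}\mathbb I_{\{Z_j>0\}}$, so that $0\le\Delta\le h$.

*Comparison.* Let $b=\sqrt{\log(4n)/\tau}\le1$. Apply (6) with $\phi=b\Delta/h$, using $e^\phi-1\le\phi+\phi^2$. This gives
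$$\mathbb E^w\langle\Delta,\cdot\rangle-\int\lambda\Delta\le2\sigma\sqrt{\log(4n)/M}.$$
By (5), the left side of (8) is at least $-2\sigma\sqrt{\log(4n)/M}-\tau h^2/2$. Since $\tau h^2=\sigma^2/M$, inequality (8) holds when $c$ and $c_0$ are small.

*Decrease of the odds.* We have
$$\langle\Delta,x\rangle-\tau_0\int\Delta\ge h\sum_jZ_j^+\,\mathbb I_{\{|\omega_j|\le K-1\}}.$$
The right side has mean at least $\sigma/13$ and variance at most $\sigma^2/M$. For $M\ge C$ it exceeds $\sigma/20$ with probability at least $0.9$. On that event,
$$\ell-\ell'\ge-2z_1+\sigma/10-2\tau h(K\delta)^2\ge\sigma/40.$$

*Size of the odds.* We have
$$\ell_{\omega,0}(x)=2\delta\sum_jT(\omega_j)Z_j-2\tau_0\int(\sinh f_\omega-f_\omega),$$
so $\mathbb E|\ell_{\omega,0}(x)|\le2\sigma+2\tau(K\delta)^3\le4\sigma$.

Lemma 3 applies with $\alpha=1/120$ and $\Pr(H)\ge1/2$. ∎

**Proof of the lower bound in Theorem 1.** Fix $\gamma$, and let $t$ attain the maximum in $\Psi$. Put
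$$t'=1+(1-\gamma)(t-1),\qquad m=\lceil\tau_0t'\rceil,\qquad b=(1-\gamma)(L-\tau I(t))+\gamma L/2.$$
Let $M$ be the largest grid size not exceeding $(\sqrt\tau e^b)^{1/s}$.

Convexity gives $I(t')\le(1-\gamma)I(t)$. Since $I(u)\ge(\sqrt u-1)^2$, we also have $\log t'\le2\sqrt{L/\tau}$ and $m\le C\tau L$. The hypothesis on $\tau$ ensures that, for small $\varepsilon$,
$$\log\frac M\tau\ge(1-\gamma)\left[\frac{L-\tau I(t)}s+a\right]+\frac{\gamma L}{4s}.$$
Thus $M\ge\max\{m,e^{1/\gamma}\tau\}$ and $m\log(M/\tau)\ge e^{-\gamma}(1-\gamma)^2\Psi$.

By Stirling's formula,
$$\mathbb P(\mathrm{Poisson}(\tau_0)=j)\ge\frac{e^{-\tau_0I(j/\tau_0)}}{e\sqrt j}.$$
For $m\le j\le m+\sqrt{\tau_0}$, the identity $I'=\log$ gives
$$\tau_0I(j/\tau_0)-\tau_0I(t')\le3\sqrt{\tau_0}\big(\log t'+3/\sqrt{\tau_0}\big)\le6\sqrt L+9.$$
Summing over these $j$, we obtain
$$\mathbb P(\mathrm{Poisson}(\tau_0)\ge m)\ge\exp\big(-(1-\gamma)\tau I(t)-C\sqrt L\big).$$

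Moreover $\min\{1,\sqrt mM^{-s}\}\ge e^{-b}/2$. The bound in Proposition 2(a) is therefore at least $c_\gamma\exp(-L+\gamma L/2-C\sqrt L)$, which exceeds $\varepsilon$ for small $\varepsilon$. Hence
$$\log(4n^*)>(1-6\gamma)e^{-\gamma}(1-\gamma)^2\Psi.$$
Since $\Psi\ge L/s\to\infty$ and $\gamma$ is arbitrary, the lower bound follows. ∎

**Proof of Theorem 4.** Fix an integer $m\ge8\tau$ and let $\gamma=1/100$. Constants may now depend on $m$ and $\tau$.

Let $P^\circ$ be the law of $X$ in the homogeneous model of the statement. Its regression function is strictly increasing in the cardinality. By separability and (4), almost every $x$ with $m$ points satisfies $P^\circ(B(x,r))>0$ for all $r>0$, and
$$P^\circ\big(\#y\ne m\mid y\in B(x,r)\big)\to0\quad\text{as }r\to0.$$

By (1), uniformly over $\tau/2\le\lambda\le\tau$, the density $dP_\lambda/dP^\circ$ is bounded above everywhere and bounded away from zero on $\{\#y=m\}$. So there is $r_0(x)>0$ such that every neighborhood $w$ of radius at most $r_0(x)$ and positive mass satisfies
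$$\mathbb E^w\#y\ge3m/4\tag{11}$$
for all these $\lambda$. Also $\inf_\lambda P_\lambda(B(x,r_0(x)))>0$. Since $k/n\to0$, for $n\ge n_0(x)$ inequality (11) holds for every neighborhood with $0<P_\lambda(w)\le16k/n$.

Use family (II). Let $M$ be the least grid size above $\tau n^{8/m}$, and put
$$\delta=c_0M^{-s},\quad\sigma=\delta\sqrt m,\quad h=\sigma/m,\quad z_1=h/2,\quad B=\max\{44,2m\}.$$
The standing restrictions on the family hold for large $n$. For $\#x=m$, define $A$ and $\nu$ as in Proposition 2(a).

With $\phi=h/2-\Delta$ we have $\lambda_1'=\lambda_1e^\phi$ and $\lambda_0=\lambda_0'e^\phi$. The right side of (9) is at most $m/4$ for large $n$. Thus, for neighborhoods with $1/(4n)\le P_\lambda(w)\le16k/n$, inequalities (5) and (11) give
$$\log\frac{P_{\lambda e^\phi}(w)}{P_\lambda(w)}\ge\frac h2\cdot\frac{3m}4-\frac{hm}4-\tau h\ge0.$$
This proves $\theta_{\omega,z}\preceq_x\theta_{\omega',z'}$.

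On the event (10), for large $n$,
$$\ell-\ell'\ge2\langle\Delta,x\rangle-mh-4\tau\int\Delta\ge\sigma/2.$$
The bound $\mathbb E|\ell_{\omega,0}(x)|\le11\sigma$ holds as before, and $\partial_z\ell\in[2m-2\tau,2m]$.

For large $n$, Lemma 3 applies with $\alpha=1/6$ and $\Pr(H)\ge\frac12\Pi(\#x=m)$. It gives $\sup R_n\ge cn^{-8s/m}$. Since $m$ can be arbitrarily large, the theorem follows. ∎

### C. Upper bounds

**Lemma 4.** *Let $G\subset S^\infty$ be partitioned into $\mathcal N$ cells. Suppose that, for each $x\in G$, the cell of $x$ lies in a closed ball $B(x,r(x))$, and*
$$|Q_1(w)/P_X(w)-\eta(x)|\le b(x)$$
*for all neighborhoods of radius at most $r(x)$ and positive mass. If $\mathbb P(X\notin G)\le\varepsilon/8$ and $\mathbb E[b(X);G]\le\varepsilon/8$, then $R_n\le\varepsilon$ for $k=\lceil16\varepsilon^{-2}\rceil$ and all $n\ge16k\mathcal N/\varepsilon$.*

**Proof.** Let $\hat\eta(x)$ be the fraction of votes for class $1$. Lemma 1 and Markov's inequality for $U$ give
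$$\mathbb E|\hat\eta(x)-\eta(x)|\le b(x)+\frac1{2\sqrt k}+\frac{2k}{nP_X(\text{cell of }x)}.$$
The last term integrates over $G$ to at most $2k\mathcal N/n$. Conclude from $R_n\le2\mathbb E|\hat\eta(X)-\eta(X)|$. ∎

The *look-up dissimilarity* of a partition equals $0$ within a cell and $1$ otherwise. For it we can take $r(x)=0$ and $b=|\eta-\bar\eta|$, where $\bar\eta$ is the cell average of $\eta$. Averaging is an $L^1$ contraction, so
$$\mathbb E[b;G]\le2\mathbb E[|\eta-\tilde\eta|;G]\quad\text{for every }\tilde\eta\text{ constant on cells}.\tag{12}$$
If $\tilde\eta$ is the regression function of any other pair $\tilde Q_0,\tilde Q_1$, then
$$\mathbb E[|\eta-\tilde\eta|;G]\le\sum_j|Q_j-\tilde Q_j|(G).\tag{13}$$
Indeed, $(\eta-\tilde\eta)\,dP_X=(1-\tilde\eta)\,d(Q_1-\tilde Q_1)-\tilde\eta\,d(Q_0-\tilde Q_0)$.

**Proof of the upper bound in Theorem 1.** Let $\psi(m)=e^{-\tau I(m/\tau)}$ for $m\ge\tau$, and $\psi(m)=1$ otherwise. Chernoff's bound gives $\mathbb P(\#X\ge m)\le\psi(m)$, and hence $\mathbb P(\psi(\#X)\le v)\le v$.

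Put $G=\{x:\psi(\#x)>\varepsilon/8\}$. Then
$$\mathbb P(X\notin G)\le\varepsilon/8,\qquad\mathbb E[1/\psi(\#X);G]\le CL,\qquad\#x\le C\tau L\ \text{ on }G.\tag{14}$$
Let $W=C_1L^{3/2}\sqrt\tau$, and let $M_m$ be the least grid size above $(W\psi(m)/\varepsilon)^{1/s}$. Partition the $m$-point patterns of $G$ according to their counts in the $M_m$ pixels.

*Approximation.* Given $Y=j$ and $\#X=m$, the points are iid with density $\lambda_j/\int\lambda_j$. Define $\tilde Q_j$ by replacing this density with its average on each of the $M_m$ pixels. The resulting $\tilde\eta$ is constant on cells.

The squared Hellinger distance between the two one-point densities is at most $CM_m^{-2s}$. Their $m$-fold products are therefore within $C\sqrt mM_m^{-s}$ in $L^1$. By (12)–(14),
$$\mathbb E[b;G]\le C\sqrt{\tau L}\,L\,\varepsilon/W\le\varepsilon/8$$
for large $C_1$. So Lemma 4 applies.

*Counting.* The number of cells with $m\ge1$ points is $\binom{M_m+m-1}m\le(e(1+M_m/m))^m$. For fixed $M$, the function $u\mapsto u\log(e(1+M/u))$ is increasing. With $t=\max\{1,m/\tau\}$, the logarithm of the number of cells is thus at most
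$$\tau t\left[\frac{(L-\tau I(t))_+}s+a+C\log L\right].\tag{15}$$

Let $t_*>1$ solve $\tau I(t_*)=L$. On $G$ we have $\tau I(t)\le L+\log8$, so convexity gives $t\le(1+3/L)t_*$. Evaluating the function maximized in $\Psi$ at $(1+t_*)/2$ gives
$$\Psi\ge\tau t_*L/(4s).$$
Hence (15) is at most $(1+o(1))\Psi$.

Finally, $L\le\tau t_*\log(\tau t_*)$, so $\tau t_*\to\infty$ and $L+\log\tau=o(\Psi)$. Summing over the at most $C\tau L$ values of $m$ gives $\log(16k\mathcal N/\varepsilon)\le(1+o(1))\Psi$. ∎

**Proof of Corollary 1.** For fixed $\tau$ and $m=\tau t$, we have $\tau I(t)=m\log m+O(m)$. The maximum in $\Psi$ is attained at $m\sim L/(2\log L)$, and
$$\Psi\sim\frac{L^2}{4s\log L}.$$
The upper bound of Theorem 1 holds for all sample sizes above its threshold, so inversion gives (a).

If $\tau/L\to\infty$, then $t_*\to1$ and $\Psi\sim\tau(L/s+a)$. This is (b). ∎

**Proof of Theorem 2.** Use the preceding partition with $W=C_1(\tau L)^4$. Since $\log W=o(L)$, the term $C\log L$ in (15) becomes $o(L)$, and the count is unchanged to first order.

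Let $r_m$ be the diameter of a pixel in the grid of size $M_m$. On $G$,
$$r_m\le r_m^\beta\le\frac{C\varepsilon}{W\psi(m)}\le\frac CW.$$
Given $\#X=m$, the probability that two points lie within distance $2r_m$ is at most $Cm^2r_m^d$. Take $b=1$ on such patterns, and consider any other $x\in G$.

For $d_H$, take $r(x)=r_m$. If $r\le r_m$, a pattern lies in the ball of radius $r$ about $x$ exactly when it meets each of the disjoint sets $S\cap B(\xi,r)$, $\xi\in x$, and has no other points. Thus
$$P_\lambda(B(x,r))=e^{-\int\lambda}\prod_{\xi\in x}\Big(e^{\int_{S\cap B(\xi,r)}\lambda}-1\Big),$$
and the same formula holds for open balls. Each factor equals
$$\lambda(\xi)\,|S\cap B(\xi,r)|\,e^{O(r^\beta+\tau r^d)}.$$
So the log-odds of every such neighborhood differ from $\ell(x)$ by at most $Cm\tau r_m^\beta$.

For (3) take $r(x)=r_m/\operatorname{diam}S$, and for the Victor–Purpura distance take $r(x)=mr_m$. For large $C_1$, these balls contain only $m$-point patterns. Each of their patterns $y$ can be matched with $x$ with total displacement at most $mr_m$. By concavity, $|\ell(y)-\ell(x)|\le2mr_m^\beta$.

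In all three cases the ball contains the cell of $x$. By (14), $\mathbb E[b;G]\le C(\tau L)^2L\varepsilon/W\le\varepsilon/8$, and Lemma 4 applies. ∎

**Proof of Theorem 3.** For the lower bound, let $M$ be the largest grid size below $c_1\min\{\tau,M_*\}$. For small $c_1$ and $\varepsilon_0$, the risk bound of Proposition 2(b) exceeds $\varepsilon$. If there is no such $M\ge C$, then $\min\{\tau,M_*\}$ is bounded and $\log(4n^*)\ge\log4$ suffices.

For the upper bound take $G=\{\#x\le C\tau\}$. Since $\tau\ge L$, its complement has probability at most $\varepsilon/8$. We use the look-up dissimilarity of either of two partitions.

The first partition records the pixel counts on a grid of size $M\asymp(C\tau/\varepsilon)^{d/\min\{\beta,1\}}$. The oscillation of $\ell$ on each cell is at most $\varepsilon/8$, and $\mathcal N\le(M+1)^{C\tau}$. Lemma 4 gives $\log(4n^*)\le C\tau\log(\tau/\varepsilon)$.

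For the second, take $M\asymp C_1M_*$. On each pixel, replace $\log\lambda_j$ by its Taylor polynomial of degree $\beta_0$. By (2) and (13), the resulting regression function satisfies
$$\mathbb E|\eta-\tilde\eta|\le C\sqrt\tau M^{-s}\le\varepsilon/32.$$
Its log-odds are an affine function of $\#x$ plus a linear combination of at most $CM$ statistics, with coefficients bounded by $C$. Each statistic is the sum of a monomial over the points of $x$ in one pixel. It does not depend on the model and is bounded by $\#x$.

Partition $G$ by $\#x$ and by these statistics rounded to multiples of $\varepsilon/(C_2M)$. For large $C_2$, $\tilde\eta$ oscillates by at most $\varepsilon/32$ on each cell, and $\mathcal N\le(C\tau M/\varepsilon)^{CM}$. By (12) and Lemma 4, $\log(4n^*)\le CM_*\log(\tau/\varepsilon)$. ∎

### D. Universal consistency

**Proof of Theorem 5.** Write $S=\bigcup_lS_l$, where $S_l$ satisfies Definition 3 with parameters $(r_l,J_l)$. Choose indices $l_1,\dots,l_m$ and a positive rational $r\le\min\{r_{l_1},\dots,r_{l_m},\operatorname{diam}S\}$. Choose points $c_1,\dots,c_m$ from a countable dense set, at mutual distances greater than $4r$. The sets
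$$A=\big\{\{\xi_1,\dots,\xi_m\}:\xi_i\in S_{l_i},\ \rho(\xi_i,c_i)<r\big\}$$
form a countable cover of $S^\infty\setminus\{\emptyset\}$. We show that each is finite dimensional in $S^\infty$.

Let $x^j=\{\xi_1^j,\dots,\xi_m^j\}\in A$, for $j=1,\dots,J$, be at Hausdorff distance less than $r$ from a pattern $z$. Suppose that
$$d_H(x^j,x^{j'})>\max\{d_H(z,x^j),d_H(z,x^{j'})\}\quad\text{for all }j\ne j'.$$
Choose $\zeta_i\in z$ with $\rho(\zeta_i,\xi_i^1)<r$. Every point of $x^j$ other than $\xi_i^j$ is farther than $r$ from $\zeta_i$. Hence $\rho(\zeta_i,\xi_i^j)\le d_H(z,x^j)$.

Since $d_H(x^j,x^{j'})\le\max_i\rho(\xi_i^j,\xi_i^{j'})$, each pair $\{j,j'\}$ admits an index $i$ with
$$\rho(\xi_i^j,\xi_i^{j'})>\max\{\rho(\zeta_i,\xi_i^j),\rho(\zeta_i,\xi_i^{j'})\}.$$
Color the pair with such an $i$. By Definition 3, there is no clique of color $i$ and size $J_{l_i}$. Ramsey's theorem therefore bounds $J$.

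The argument also applies to (3), because $D\ge d_H/\operatorname{diam}S$, with equality between patterns of $A$. Both spaces are separable, since each set $\{\#x=m\}$ is. Universal consistency follows from Collins et al. (2020).

Finally, the singletons form a rescaled isometric copy of $S$, so universal consistency on $S^\infty$ implies it on $S$. If $S$ is complete, universal consistency on $S$ implies that $S$ is $\sigma$-finite dimensional (Pestov, 2025), and the first part applies. ∎

## References

Baxter, J. (1997). The canonical distortion measure for vector quantization and function approximation. *Proceedings of ICML*.

Cadre, B., Klutchnikoff, N., Massiot, G. (2017). Minimax regression estimation for Poisson coprocess. *ESAIM Probab. Stat.* 21, 138–158.

Cadre, B., Truquet, L. (2015). Nonparametric regression estimation onto a Poisson point process covariate. *ESAIM Probab. Stat.* 19, 251–267.

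Cérou, F., Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10, 340–355.

Chaudhuri, K., Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. arXiv:1407.0067.

Cholaquidis, A., Forzani, L., Llop, P., Moreno, L. (2015). On the classification problem for Poisson point processes. arXiv:1512.06809.

Collins, B., Kumari, S., Pestov, V. G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894.

Devroye, L., Györfi, L., Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Forzani, L., Fraiman, R., Llop, P. (2012). Consistent nonparametric regression for functional data under the Stone–Besicovitch conditions. *IEEE Trans. Inform. Theory* 58.

Gadat, S., Gerchinovitz, S., Marteau, C. (2020). Optimal functional supervised classification with separation condition. *Bernoulli* 26. arXiv:1801.03345.

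Hohmeier, K., Fraiman, N., Moosmueller, C. (2026). $k$-nearest neighbors in Gromov–Wasserstein space. arXiv:2606.10295.

Le Donne, E., Rigot, S. (2019). Besicovitch covering property on graded groups and applications to measure differentiation. *J. Reine Angew. Math.* 750.

Mateu, J., Schoenberg, F. P., Diez, D. M., González, J. A., Lu, W. (2015). On measures of dissimilarity between point patterns: classification based on prototypes and multidimensional scaling. *Biom. J.* 57.

Møller, J., Waagepetersen, R. P. (2004). *Statistical Inference and Simulation for Spatial Point Processes*. Chapman & Hall/CRC.

Pestov, V. G. (2025). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

Ponnoprat, D. (2020). Universal consistency of Wasserstein $k$-NN classifier: negative and positive results. arXiv:2009.04651.

Short, R. D., Fukunaga, K. (1981). The optimal distance measure for nearest neighbor classification. *IEEE Trans. Inform. Theory* 27.

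Victor, J. D., Purpura, K. P. (1997). Metric-space analysis of spike trains: theory, algorithms and application. *Network* 8, 127–164.
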